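# A short convergence proof of the inertial shrinking approximants for fixed point and generalized split common null point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Arfat et al. (J. Inequal. Appl., 2022) for the fixed point problem (FPP) and the generalized split common null point problem (GSCNPP) in Hilbert spaces. We work in the setting that their proof uses: a solution exists, the constraint sets are nested, and the auxiliary operators are nonexpansive and fix every fixed point of their limit. Examples show that the last three assumptions cannot simply be omitted. The proof needs no weak convergence, demiclosedness principle, comparison of resolvents, or uniform convergence of operators, and it allows weaker control conditions. One further lemma covers fixed-point closed demimetric operators with a common fixed point, without nonexpansiveness.

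**MSC:** 47H05; 47H09; 47H10; 47J25

**Keywords:** Shrinking projection method; Inertial extrapolation; Strong convergence; Demimetric operator; Split common null point problem

## 1 Introduction

Let $\Xi_1,\dots,\Xi_N$ be real Hilbert spaces, and let $\eta<1$. Following Takahashi [11], we call $U:\Xi_1\to\Xi_1$ *$\eta$-demimetric* if its fixed point set $\operatorname{Fix}(U)$ is nonempty and

$$\langle x-q,\,x-Ux\rangle\ge \tfrac{1-\eta}{2}\|x-Ux\|^2\qquad (x\in\Xi_1,\ q\in\operatorname{Fix}(U)).$$

A sequence $(U_m)$ of such operators can be combined by the $W$-mapping construction [10]. Take $\lambda_m\in[0,1]$ and $\alpha\in(0,1-\eta)$, put $U'_m=Id+\alpha(U_m-Id)$, and define

$$Q_{k,k+1}=Id,\qquad Q_{k,m}=\lambda_mU'_mQ_{k,m+1}+(1-\lambda_m)Id\quad(m=k,\dots,1),\qquad S_k=Q_{k,1}.\tag{1.1}$$

In the notation of [1], $\alpha=(1-\rho)\gamma$. We write $Sx=\lim_kS_kx$ wherever the limit exists, so that

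$$\operatorname{Fix}(S)=\{p\in\Xi_1: S_kp\to p\}.$$

The GSCNPP is due to Reich and Tuyen [8, 9]. Its data are maximal monotone operators $A_j$ on $\Xi_j$ and bounded linear operators $V_j:\Xi_j\to\Xi_{j+1}$. With $L_1=Id$ and $L_j=V_{j-1}\cdots V_1$, its solution set is

$$\Gamma=\{p\in\Xi_1: 0\in A_j(L_jp)\text{ for }j=1,\dots,N\}.$$

Arfat et al. [1] approximate a point of

$$\Omega=\Gamma\cap\operatorname{Fix}(S)$$

by adding Polyak's inertial step [7] to the shrinking projection method of Takahashi, Takeuchi and Kubota [12]. Their main result, [1, Theorem 3.1], asserts strong convergence. Its proof derives a chain of residual estimates and extracts a weak cluster point. It identifies that point using a comparison of resolvents, uniform convergence of $S_k$ on bounded sets, and the demiclosedness principle. It then recovers norm convergence from the Kadec–Klee property.

More direct arguments are known for related methods. Kimura and Takahashi [5] obtain norm convergence first, through Mosco convergence, and use the fact that the limit lies in every constraint set. Bauschke, Chen and Wang [2] use a Cauchy estimate and, for a single quasinonexpansive operator, replace demiclosedness by closedness in norm. Uba [14] uses the Cauchy estimate with bounded inertial parameters. He assumes the NST-condition (see [6]), which concerns the residuals of all bounded sequences and has to be verified for the operators at hand.

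How much of this apparatus does the theorem of [1] require? We show that the Cauchy estimate, which we take from [2], and evaluation of the constraints at the limit, which we take from [5], are enough. Together they force every auxiliary sequence to converge in norm. The FPP is then settled by one triangle inequality and the GSCNPP by the closedness of a graph. In particular, none of the six lemmas quoted in [1] is invoked, and there is no Mosco convergence theorem to apply and no NST-condition to verify. Our contribution is this reduction, with its extension to demimetric operators whose relaxations need not be nonexpansive.

Section 2 collects the tools. Section 3 states the algorithm, relates it to the one printed in [1], and proves convergence. Section 4 records applications, and Section 5 gives the examples.

## 2 Preliminaries

All convergence is in norm. The projection $\Pi_K$ onto a nonempty closed convex set $K$ satisfies $\langle x-\Pi_Kx,z-\Pi_Kx\rangle\le0$ for $z\in K$. Equivalently,

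$$\|z-\Pi_Kx\|^2\le\|z-x\|^2-\|\Pi_Kx-x\|^2\qquad(z\in K).\tag{2.1}$$

Let $A$ be maximal monotone and $\theta>0$. By Minty's theorem (see [3]), for each $x$ there is exactly one $y=\mathcal J^A_\theta x$ with $(x-y)/\theta\in Ay$. If $0\in Aq$, monotonicity gives $\langle x-y,y-q\rangle\ge0$, and hence

$$\|\mathcal J^A_\theta x-q\|\le\|x-q\|.\tag{2.2}$$

The graph of $A$ is closed. Indeed, by maximality it is the intersection of the closed sets $\{(x,u):\langle x-y,u-v\rangle\ge0\}$ over all pairs $(y,v)$ with $v\in Ay$.

We consider two alternative hypotheses on the operators (1.1).

* **(S)** Every $S_k$ is nonexpansive, and $\operatorname{Fix}(S)=\bigcap_k\operatorname{Fix}(S_k)$.
* **(D)** The $U_m$ have a common fixed point, and each is *fixed-point closed* [2]: if $y_k\to p$ and $y_k-U_my_k\to0$, then $U_mp=p$.

Hypothesis (S) is the setting of [1]. There the nonexpansiveness of the $U'_m$, hence of the $S_k$, and the identity for $\operatorname{Fix}(S)$ are taken as known in Section 1 and used in the proof. Neither follows from demimetricity alone (Examples 5.2 and 5.3). The closedness in (D) holds whenever $U_m$ is continuous or $Id-U_m$ is demiclosed at zero.

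**Lemma 2.1** *Under* (S), *the following hold:*

(i) $\|S_kx-q\|\le\|x-q\|$ *for all $k$, $x\in\Xi_1$ and $q\in\operatorname{Fix}(S)$.*

(ii) *If $x_k\to p$ and $S_kx_k\to p$, then $p\in\operatorname{Fix}(S)$.*

*Proof* Part (i) holds because $S_kq=q$. For (ii), we have $\|S_kp-p\|\le\|p-x_k\|+\|S_kx_k-p\|\to0$. $\square$

The next lemma is needed only for the extension beyond the setting of [1]. Inequality (2.3) is the usual relaxation estimate (cf. [13]). Induction through the layers of (1.1) is familiar for nonexpansive operators; see [10] and [4, Lemma 14].

**Lemma 2.2** *Statements* (i) *and* (ii) *also hold under* (D).

*Proof* If some $\lambda_n=0$, replacing $(U_m,\lambda_m)$ by $(Id,1)$ for all $m\ge n$ preserves (D) and changes no $S_k$. So we may assume that every $\lambda_m>0$.

Let $q\in F:=\bigcap_m\operatorname{Fix}(U_m)$ and $\kappa=\alpha(1-\eta-\alpha)>0$. Expanding the square gives

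$$\|U'_my-q\|^2\le\|y-q\|^2-\kappa\|y-U_my\|^2.\tag{2.3}$$

Downward induction on $m$ then yields

$$\|Q_{k,m}x-q\|\le\|x-q\|.\tag{2.4}$$

Suppose that $x_k\to p$ and $Q_{k,m}x_k\to p$ for some fixed $m$. Put $y_k=Q_{k,m+1}x_k$ for $k\ge m$. Since $\lambda_m>0$, (1.1) gives $U'_my_k\to p$. By (2.3) and (2.4),

$$\kappa\|y_k-U_my_k\|^2\le\|x_k-q\|^2-\|U'_my_k-q\|^2\to0.$$

Therefore $y_k=U'_my_k+\alpha(y_k-U_my_k)\to p$. Thus $U_mp=p$, and the supposition holds for $m+1$.

Starting from $m=1$, we conclude that $x_k\to p$ and $S_kx_k\to p$ imply $p\in F$. Constant sequences give $\operatorname{Fix}(S)\subset F$, and (2.4) with $x=q$ gives the reverse inclusion. Both (i) and (ii) follow. $\square$

## 3 Convergence analysis of the approximants

**Algorithm 1** (Inertial shrinking approximants)

**Initialization:** Take $d_0,d_1\in\Xi_1$ and $C_1=\Xi_1$.

**Iterative steps:** For $k\ge1$, compute

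$$\begin{aligned}
a_k&=d_k+\mu_k(d_k-d_{k-1}),\\
b_k&=\rho_ka_k+(1-\rho_k)S_ka_k,\\
c_{j,k}&=\tau_kL_jb_k+(1-\tau_k)\mathcal J^{A_j}_{\theta_{j,k}}(L_jb_k)\qquad(j=1,\dots,N),
\end{aligned}$$

and set

$$\begin{aligned}
H_{k+1}&=\{z\in\Xi_1:\|b_k-z\|\le\|a_k-z\|\},\\
W_{k+1}&=\{z\in\Xi_1:\|c_{j,k}-L_jz\|\le\|L_jb_k-L_jz\|\text{ for all }j\},\\
C_{k+1}&=C_k\cap H_{k+1}\cap W_{k+1},\qquad d_{k+1}=\Pi_{C_{k+1}}d_1.
\end{aligned}$$

Our control condition is that, for some constants $\beta$ and $\theta$,

$$\sup_k|\mu_k|<\infty,\qquad 0\le\rho_k,\tau_k\le\beta<1,\qquad\theta_{j,k}\ge\theta>0.\tag{C}$$

This formulation corresponds to that of [1] as follows.

* *The sets.* Our $H_{k+1}$ is the set printed in [1], where $\|a_k-z\|^2$ appears in expanded form. The intersection with $C_k$, which makes the method a shrinking one, is missing from the display in [1]. Steps 2 and 3 of the proof there rely on it, and the theorem is false without it (Example 5.1).
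* *The index.* The index $j$ is left free in [1], and the proof there uses the constraint for all $j$. Corollary 3.2 covers the usual ways of choosing one index per step.
* *The parameters.* In [1], $\mu_k\in[0,1)$ and $(\tau_k)\subset(0,1)$ is nonincreasing, while conditions (C2) and (C4) give the bounds on $\rho_k$ and $\theta_{j,k}$. Hence (C) holds. We do not need $\sum\mu_k\|d_k-d_{k-1}\|<\infty$ or $\inf\rho_k>0$. Nor do we need either of the incompatible requirements $\sum\tau_k<\infty$ and $\liminf\tau_k>0$ printed there.

As in the proof in [1], we study the infinite sequence, with no stopping test.

**Theorem 3.1** *Assume that $\Omega\ne\emptyset$, that* (C) *holds, and that* (S) *or* (D) *holds. Then Algorithm 1 is well defined, and $(d_k)$ converges strongly to the unique point of $\Omega$ nearest to $d_1$.*

*Proof* We use statements (i) and (ii) from Section 2.

*Step 1. Each $C_k$ is closed and convex and contains $\Omega$.*

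After squaring, each inequality defining $H_{k+1}$ or $W_{k+1}$ is a continuous affine inequality in $z$. Every $q\in\Omega$ satisfies these inequalities, by (i), (2.2) and the convexity of the norm. The claim follows by induction, and so every $d_k$ is defined.

*Step 2. The sequence $(d_k)$ converges to a point $p\in\bigcap_kC_k$.*

Since $d_k=\Pi_{C_k}d_1$, inequality (2.1) reads

$$\|z-d_k\|^2\le\|z-d_1\|^2-\|d_k-d_1\|^2\qquad(z\in C_k).\tag{3.1}$$

Taking $z\in\Omega$ shows that $\|d_k-d_1\|$ is bounded. Taking $z=d_n$ with $n\ge k$ shows that it is nondecreasing, hence convergent, and then that $(d_k)$ is Cauchy. The limit $p$ lies in every $C_k$, because these sets are closed and nested.

*Step 3. The point $p$ belongs to $\Omega$ and is nearest to $d_1$.*

Since $(\mu_k)$ is bounded, $a_k\to p$. Then $p\in H_{k+1}$ gives $b_k\to p$, and $p\in W_{k+1}$ gives $c_{j,k}\to L_jp$. Put $y_{j,k}=\mathcal J^{A_j}_{\theta_{j,k}}(L_jb_k)$. By (C),

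$$S_ka_k=a_k+\frac{b_k-a_k}{1-\rho_k}\to p,\qquad y_{j,k}=L_jb_k+\frac{c_{j,k}-L_jb_k}{1-\tau_k}\to L_jp.$$

The first limit and (ii) give $p\in\operatorname{Fix}(S)$. The second gives

$$A_jy_{j,k}\ni\frac{L_jb_k-y_{j,k}}{\theta_{j,k}}\to0,$$

so $0\in A_j(L_jp)$, because the graph of $A_j$ is closed. Hence $p\in\Omega$. Letting $k\to\infty$ in (3.1) shows that every other $z\in\Omega$ is strictly farther from $d_1$. $\square$

**Corollary 3.2** *Theorem 3.1 remains true if $W_{k+1}$ imposes only the inequality with index $j_k$, provided that either*

(a) *each index occurs infinitely often in $(j_k)$, or*

(b) *for every $k$, the index $j_k$ maximizes $\|c_{j,k}-L_jb_k\|$.*

*Proof* Only the limit $c_{j,k}\to L_jp$ in Step 3 is affected. In case (a), it holds along those $k$ with $j_k=j$, which suffices for the closed graph argument. In case (b), $p\in W_{k+1}$ gives, for every $j$,

$$\|c_{j,k}-L_jb_k\|\le\|c_{j_k,k}-L_{j_k}b_k\|\le2\max_i\|L_i\|\,\|b_k-p\|\to0.\qquad\square$$

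## 4 Applications

The applications to split minimization and split feasibility in [1] carry over under (C). For a proper lower semicontinuous convex function $\phi$, the subdifferential $\partial\phi$ is maximal monotone, its zeros are the minimizers of $\phi$, and $\mathcal J^{\partial\phi}_\theta=\operatorname{prox}_{\theta\phi}$ (see [3]). Taking $A_j=\partial\phi_j$ in Theorem 3.1 gives the following.

**Corollary 4.1** *Let $\phi_j:\Xi_j\to(-\infty,\infty]$ be proper, lower semicontinuous and convex. Assume* (C), *and either* (S) *or* (D). *If*

$$\Omega=\{p\in\operatorname{Fix}(S):L_jp\text{ minimizes }\phi_j\text{ for all }j\}\neq\emptyset,$$

*then Algorithm 1, with resolvents $\operatorname{prox}_{\theta_{j,k}\phi_j}$, converges strongly to the point of $\Omega$ nearest to $d_1$.*

If $\phi_j$ is the indicator function of a nonempty closed convex set $K_j$, the resolvent is $\Pi_{K_j}$ and the constraint is $L_jp\in K_j$. This is the generalized split feasibility problem.

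## 5 Examples

We now show that the assumptions made explicit above cannot be omitted, even under conditions (C1)–(C4) of [1]. Throughout, $N=1$, $\Xi_1=\mathbb R$, $\eta=0$, $\alpha=\frac14$, $\theta_{1,k}=1$ and $\lambda_m=\rho_k=\tau_k=\frac12$.

**Example 5.1** (Sets that are not nested) Let every $U_m=Id$, and let $A_1$ be the normal cone operator of $(-\infty,0]$. Then (S) and (D) hold, and $\Omega=(-\infty,0]$. Take $d_0=d_1=1$ and the inertial rule of [1] with summable sequence $(k^{-2})$:

$$\mu_k=\min\{k^{-2}/|d_k-d_{k-1}|,\ \tfrac12\},$$

with $\mu_k=\frac12$ if $d_k=d_{k-1}$. Projecting $d_1$ onto $H_{k+1}\cap W_{k+1}$ alone gives

$$d_{k+1}=\begin{cases}\min\{1,\tfrac34a_k\}&\text{if }a_k>0,\\ 1&\text{if }a_k\le0.\end{cases}$$

All $d_k$ are positive, so convergence to a point of $\Omega$ would mean $d_k\to0$. Suppose this happens. Then $d_{k+1}=\frac34a_k$ for all large $k$, and $d_k<d_{k-1}$ for some such $k$. From that index on, induction gives $d_{k+1}\le\frac34d_k$. This geometric decay makes $\mu_k=\frac12$ eventually, and then $8d_{k+1}=9d_k-3d_{k-1}$. The positive ratios $r_k=d_k/d_{k-1}$ therefore satisfy

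$$r_k-r_{k+1}=r_k+\frac3{8r_k}-\frac98\ge\sqrt{\frac32}-\frac98>0$$

for all large $k$, which is impossible.

In the next two examples we use Algorithm 1 with $A_1=0$ and $\mu_k=0$.

**Example 5.2** (Operators $S_k$ that are not nonexpansive) Let $U_1x=1$ for $x>1$ and $U_1x=0$ otherwise, and let $U_m=Id$ for $m\ge2$. These operators are $0$-demimetric. We have $S_k=S=Id+\frac18(U_1-Id)$, so $\Omega=\operatorname{Fix}(S)=\bigcap_k\operatorname{Fix}(S_k)=\{0\}$. Starting from $d_0=d_1=2$, we obtain $d_{k+1}=\frac12(d_k+b_k)$ and

$$d_k=1+(31/32)^{k-1}\to1\notin\Omega.$$

**Example 5.3** (A fixed point of $S$ that some $S_k$ moves) Let $U_1\equiv0$, $U_2\equiv1$, and $U_m=Id$ for $m\ge3$. These operators are $0$-demimetric. We have $S_1x=\frac78x$ and $S_kx=(53x+3)/64$ for $k\ge2$. Thus every $S_k$ is nonexpansive, and $\Omega=\{3/11\}$. For $d_0=d_1=3/11$, the closed set $C_2=(-\infty,\frac{31}{32}d_1]$ misses $\Omega$, so the approximants cannot converge to a solution.

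## 6 Conclusions

For a consistent problem under (C) and either (S) or (D), the convergence of the inertial shrinking approximants rests on inequality (3.1). It produces a norm limit that satisfies every constraint generated by the algorithm, and those constraints identify the limit as the solution nearest to $d_1$. This proves the main theorem of [1] in the setting that its proof uses, for arbitrary real Hilbert spaces and under weaker control conditions.
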